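# A short convergence proof for the Nelder-Mead vertex values of convex functions in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract:** Galántai proved that if the Nelder-Mead method is applied to a function that is convex and bounded below on $\mathbb{R}^2$, then the function values at the three vertices have a common limit. We give an elementary, self-contained proof that needs no matrix products and no numerical computation. The argument also shows that the differences between the worst and best vertex values have a finite sum, with an explicit bound.

**Keywords:** Nelder-Mead simplex method, convergence, convex functions, sufficient decrease

## 1 Introduction

The simplex method of Nelder and Mead [7] treats the problem

$$f(x)\to\min \qquad (f:\mathbb{R}^n\to\mathbb{R})$$

by moving a simplex according to comparisons of function values. Its convergence theory is limited even for $n=2$.

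Lagarias, Reeds, Wright and Wright [5] showed that the three vertex values have a common limit when $f:\mathbb{R}^2\to\mathbb{R}$ is strictly convex with bounded level sets. By the examples of McKinnon [6], this limit may exceed the minimum of $f$. Lagarias, Poonen and Wright [4] obtained convergence to the minimizer in the plane for the variant without expansions, when $f$ is $C^2$ with bounded level sets and everywhere positive definite Hessian. Galántai [1] extended the common limit theorem of [5] to all convex functions on $\mathbb{R}^2$ that are bounded below. His proof simplifies that of [5], and it is the simplest earlier proof known to us.

In this note we derive Galántai's theorem from two facts. Every iteration other than a reflection lowers the sum of the vertex values by at least a quarter of the difference between the worst and best values. Also, reflections cannot occur five times in a row. Since the sum is nonincreasing and bounded below, the difference must tend to zero.

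Measuring progress by the sum of the vertex values is not new. Kelley [3] studied the method under a sufficient decrease hypothesis on their average. The work closest to our first fact is that of Gao and Han [2], who proved a descent property of expansions and contractions for uniformly convex functions. They bound the decrease in terms of the diameter of the simplex. We bound it in terms of the difference of the vertex values, and for this ordinary convexity is enough.

## 2 The Nelder-Mead simplex method in the plane

We use the same version of the method as [5] and [1]. Iteration $k\ge 0$ starts from a triangle $S^{(k)}=\left[x_1^{(k)},x_2^{(k)},x_3^{(k)}\right]$ whose values $f_i^{(k)}=f\left(x_i^{(k)}\right)$ satisfy

$$f_1^{(k)}\le f_2^{(k)}\le f_3^{(k)}. \tag{1}$$

We drop the superscript when only one iteration is involved. With $x_c=\frac12(x_1+x_2)$, the trial points are

$$x_r=x_1+x_2-x_3,\qquad x_e=3x_c-2x_3,\qquad x_{oc}=\tfrac12(x_c+x_r),\qquad x_{ic}=\tfrac12(x_c+x_3),$$

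and their values are $f_r,f_e,f_{oc},f_{ic}$. Exactly one of the following operations is performed.

1. **Reflection.** If $f_1\le f_r<f_2$, then $x_r$ replaces $x_3$.
2. **Expansion.** If $f_r<f_1$, then $x_3$ is replaced by $x_e$ when $f_e<f_r$, and by $x_r$ otherwise.
3. **Outside contraction.** If $f_2\le f_r<f_3$ and $f_{oc}\le f_r$, then $x_{oc}$ replaces $x_3$.
4. **Inside contraction.** If $f_r\ge f_3$ and $f_{ic}<f_3$, then $x_{ic}$ replaces $x_3$.
5. **Shrink.** In all other cases, each $x_i$ is replaced by $\frac12(x_1+x_i)$.

As in [1], both outcomes of operation 2 count as expansions, so "reflection" always means operation 1.

The vertices are then sorted to restore (1). In operations 1–4, the retained vertices keep their order, and the new vertex goes after any retained vertex of equal value. In particular,

$$S^{(k+1)}=\left[x_1^{(k)},x_r^{(k)},x_2^{(k)}\right]\quad\text{if iteration $k$ is a reflection.} \tag{2}$$

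Ties after a shrink may be broken arbitrarily. We write

$$\sigma_k=f_1^{(k)}+f_2^{(k)}+f_3^{(k)},\qquad d_k=f_3^{(k)}-f_1^{(k)}\ge 0.$$

## 3 The result of Galántai

**Theorem 1.** *(Theorem 3 of [1]) Let $f:\mathbb{R}^2\to\mathbb{R}$ be convex and bounded below. Then, for every initial triangle, the limits $f_i^*=\lim_{k\to\infty}f_i^{(k)}$ exist and are finite, and $f_1^*=f_2^*=f_3^*$.*

The proof in [1] first establishes $f_2^*=f_3^*$ by a separate argument. It then shows that $f_1^*<f_2^*$ would eventually fix the best vertex and reduce the iteration to a product whose factors are taken from three $2\times2$ matrices. The $3^5=243$ products of length five are evaluated in a numerically specified norm. Three of them cannot occur, and the others have norm less than one. The triangles therefore collapse to the best vertex, and continuity gives a contradiction.

The proof below does not need the triangles to collapse, and it treats the three limits together. It shares three elementary ingredients with the earlier work, and we prove each of them again.

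- The monotonicity in Lemma 1 is Lemma 6 of [1], which extends Lemma 3.3 of [5].
- The convexity estimate behind (4) appears in [1], where it serves to locate the new vertex in the ordering.
- The chain of five reflections in Lemma 3 is one of the three chains excluded in [1] and in the proof of Lemma 5.1 of [5].

## 4 Three lemmas

**Lemma 1.** *If $f$ is convex, then $f_i^{(k+1)}\le f_i^{(k)}$ for $i=1,2,3$ and all $k\geq 0$.*

*Proof.* Before sorting, the new vertices $y_1,y_2,y_3$ satisfy $f(y_j)\le f_j$ for each $j$. For operations 1–4 this follows from the acceptance conditions. For a shrink, $f(y_j)\le\frac12(f_1+f_j)\le f_j$. Thus at least $i$ of the new values are at most $f_i$, and so is the $i$th smallest. □

**Lemma 2.** *If $f$ is convex and iteration $k$ is not a reflection, then*

$$d_k\le 4(\sigma_k-\sigma_{k+1}). \tag{3}$$

*Proof.* If $d_k=0$, this follows from Lemma 1, so let $d_k>0$. If $f_r<f_1$, then $x_3$ is replaced by a point of value less than $f_1$, and the sum drops by more than $d_k$.

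Otherwise $f_r\ge f_2$, since the iteration is not a reflection. Put $w=x_r$ if $f_r<f_3$, and $w=x_3$ if $f_r\ge f_3$. In both cases $f_2\le f(w)\le f_3$, and the contraction point to be tested is $v=\frac14x_1+\frac14x_2+\frac12w$. By convexity,

$$f(v)\le\tfrac14f_1+\tfrac34f(w)\le f_3-\tfrac14d_k. \tag{4}$$

The first inequality gives $f(v)\le f(w)$, and the second gives $f(v)<f_3$. So $v$ passes the applicable contraction test and replaces $x_3$. Hence $\sigma_k-\sigma_{k+1}=f_3-f(v)\ge\frac14d_k$. □

**Lemma 3.** *For any $f:\mathbb{R}^2\to\mathbb{R}$, five consecutive iterations cannot all be reflections.*

*Proof.* Suppose that iterations $k,\dots,k+4$ are reflections. By (2), each of them fixes $x_1$, strictly lowers $f_2$, and maps the pair $(a,b)=(x_2-x_1,\,x_3-x_1)$ to $(a-b,\,a)$. Five applications of this map give

$$(a,b)\mapsto(a-b,\,a)\mapsto(-b,\,a-b)\mapsto(-a,\,-b)\mapsto(b-a,\,-a)\mapsto(b,\,b-a).$$

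Thus $x_2^{(k+5)}=x_3^{(k)}$. Therefore $f_3^{(k)}=f_2^{(k+5)}<f_2^{(k)}$, contrary to (1). □

## 5 Proof of Theorem 1 and a quantitative supplement

*Proof of Theorem 1.* By Lemma 1 and the lower bound on $f$, the three limits exist and are finite. Hence $d_k\to f_3^*-f_1^*$ and $\sigma_k-\sigma_{k+1}\to0$. By Lemmas 2 and 3, inequality (3) holds for infinitely many $k$. Passing to the limit along these indices gives $f_3^*\le f_1^*$. Together with (1), this yields $f_1^*=f_2^*=f_3^*$. □

The same lemmas give a stronger conclusion.

**Theorem 2.** *Let $f:\mathbb{R}^2\to\mathbb{R}$ be convex and bounded below, and let $f^*$ be the common limit in Theorem 1. Then*

$$\sum_{k=0}^{\infty}\left(f_3^{(k)}-f_1^{(k)}\right)\le 20\,(\sigma_0-3f^*).$$

*In particular, for $\varepsilon>0$, the stopping test $f_3^{(k)}-f_1^{(k)}<\varepsilon$ fails for at most $20(\sigma_0-3\inf f)/\varepsilon$ indices $k$.*

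*Proof.* Given $k$, let $j\ge k$ be the first iteration that is not a reflection. Lemma 3 gives $j\le k+4$, and (2) gives $f_1^{(j)}=f_1^{(k)}$. By Lemmas 1 and 2,

$$d_k=\left(f_3^{(k)}-f_3^{(j)}\right)+d_j\le(\sigma_k-\sigma_j)+4(\sigma_j-\sigma_{j+1})\le4(\sigma_k-\sigma_{k+5}).$$

Since $\sigma_k$ is nonincreasing with limit $3f^*$, summation over $k$ gives

$$\sum_{k=0}^\infty d_k\le4\sum_{k=0}^{4}(\sigma_k-3f^*)\le20(\sigma_0-3f^*).$$

Each failure of the stopping test contributes at least $\varepsilon$ to this sum, and $f^*\ge\inf f$. □

The constant in Lemma 2 cannot be improved.

**Example 1.** Let $f(x,y)=|x|+|y|$, with initial vertices $x_1=(0,0)$, $x_2=(1,0)$, $x_3=(0,1)$. Then $f_r=f(1,-1)=2$ and $f_{ic}=f\left(\frac14,\frac12\right)=\frac34$. An inside contraction occurs, with $d_0=1$ and $\sigma_0-\sigma_1=\frac14$.

**Remark 1.** Theorem 1 remains true for any contraction coefficient $\gamma\in(0,1)$ in place of $\frac12$, with the other operations unchanged. The contraction point is then $v=(1-\gamma)x_c+\gamma w$, and (4) becomes

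$$f(v)\le\tfrac{1-\gamma}{2}f_1+\tfrac{1+\gamma}{2}f(w)\le f_3-\tfrac{1-\gamma}{2}d_k.$$

So (3) holds with $2/(1-\gamma)$ in place of $4$, and the rest of the proof of Theorem 1 is the same.

## 6 Closing remarks

Theorems 1 and 2 concern the function values only. Under their hypotheses the triangles may be unbounded or may converge to a segment (Examples 4 and 5 of [1]), and $f^*$ may exceed $\inf f$ [6].

The dimension is essential only in Lemma 3. In $\mathbb{R}^n$, the best vertex has weight $\frac1{2n}$ in the contraction point $\frac12(x_c+w)$, so the proofs of Lemmas 1 and 2 carry over with $2n$ in place of $4$. Consequently, for a convex function bounded below on $\mathbb{R}^n$, the $n+1$ vertex values have a common limit whenever infinitely many iterations are not reflections. For $n\ge3$, our argument does not cover runs that eventually consist of reflections alone.
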